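\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\pr}{\mathbb{P}}
\newcommand*{\OO}{\mathcal{O}}
\newcommand*{\M}{\mathcal{M}}
\newcommand*{\F}{\mathcal{F}}
\newcommand*{\A}{\mathcal{A}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\var}{\mathrm{var}}
\newcommand*{\ind}{\mathds{1}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand*{\Iest}[1]{\widehat{I}_\mathrm{#1}}
\DeclareMathOperator{\rmse}{RMSE}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}

\title{Exact rates of tree-stratified Monte Carlo for monotone integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chopin, Wang and Gerber estimate an integral over $[0,1]^s$ by drawing one point
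in each of the $N$ leaves of a greedy decision tree. Their convergence guarantee
requires a positive lower bound on the slopes of the integrand. We ask what the
method achieves when the integrand is only non-decreasing and Lipschitz. For the
oracle tree, we show that the worst-case root mean square error has exact order
$N^{-1/2-r(s)}$, where
\[ r(s)=\frac12\min_{q\in\{1,\dots,s-1\}}\frac{q+2}{(q+1)s-q^2}. \]
Greedy stratification is thus rate optimal in dimension two, and polynomially
worse than a fixed grid in every higher dimension. The tree learnt from a
preliminary sample may be slower still: for $2\le s\le6$, its exponent is exactly
$3/(4s)$. The cause is the equal weighting of the two empirical variances in its
splitting criterion. Weighting them by sample sizes restores the exponent $r(s)$
in every dimension.
\end{abstract}

\section{Introduction}

\subsection{General motivation}

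We consider the estimation of $I(f)=\int_{[0,1]^s}f(x)\dd x$, $s\ge2$, by
stratified sampling: the cube is divided into $N$ strata of equal volume, and $f$
is averaged over one uniform point per stratum. \citet{haber} takes sub-cubes as
strata. \citet{cwg} take the leaves of a decision tree, grown by halving each
rectangle along the axis that reduces the variance most. They study an oracle
tree, which uses true variances, and a practical estimator, AdaStrat, which
estimates them from a preliminary sample.

When the slope of $f$ along axis $i$ lies in $[\alpha_i,\beta_i]$, with
$\alpha_i>0$, they bound the RMSE (root mean square error) of the oracle estimator
by $\OO(N^{-1/2-r})$, where\footnote{As printed, their Theorem 2 bounds
$|f(x)-f(y)|$ from below for all pairs $x,y$. This would make $f$ injective,
which is impossible for $s\ge2$. We read it as a bound along each axis, which is
how the proof of that theorem uses it.}
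\begin{equation}\label{eq:cwg}
 r=\frac12\log_2\Big(1+\frac{3}{4\sum_i\beta_i^2/\alpha_i^2}\Big),
\end{equation}
and they obtain any smaller exponent for AdaStrat.

Exponent \eqref{eq:cwg} tends to zero with any of the $\alpha_i$. It says nothing
about an increasing integrand that is flat somewhere, such as a truncated
pay-off. This suggests the question addressed here. \emph{What is the true
exponent when $\alpha_i=0$, and does the estimated tree then still keep up with
the oracle?}

\subsection{Monotone functions and optimal rates}

Let $\M_s$ be the set of functions on $[0,1]^s$ such that
\[ 0\le f(x+te_j)-f(x)\le t \]
for every axis $j$ and every $t\ge0$ for which both points are in the cube. On
this class, Haber's estimator has RMSE $\OO(N^{-1/2-1/s})$. So does, for every
$N=2^k$, the tree that cycles through the axes without looking at $f$. No method
has a better rate \citep{bahvalov}, since $\M_s$ is a Lipschitz ball centred at a
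linear function. The benchmark for our exponents is therefore $1/s$.

\subsection{Proposed approach}

The usual analysis of a greedy tree shows that each split removes a fixed
fraction of the variance. This is false on $\M_s$. We use instead the fact that,
for a monotone function, the greedy criterion controls the deviation of $f$ from
its mean in $L^1$, whereas the error of the estimator is a deviation in $L^2$.
The two differ when $f$ has a narrow spike in a corner of a rectangle.

A spike that involves $q$ coordinates is noticed only after the other $s-q$
coordinates have been cut too often. This gives a lower bound for each $q$. Most
of the work is to show that no function in $\M_s$ is harder than the worst of
these spikes.

\subsection{Plan and notations}

Section~\ref{sec:algo} defines the estimators, and Section~\ref{sec:conv} states
their rates. Section~\ref{sec:num} tabulates the exponents, and
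Section~\ref{sec:disc} lists open questions. All proofs are in the appendix.

Throughout, $N=2^k$ with $k$ large enough, and $x[j]$ is the $j$-th component of
$x$. Constants implied by $\OO$, $\lesssim$ and $\asymp$ depend only on $s$.
Boundaries of rectangles are ignored. A rectangle $R$ has volume $|R|$, sides
$\mu_j=\mu_j(R)$, and lower and upper halves $R[j]^-$, $R[j]^+$ along axis $j$. We
write $\E_R$ for expectation under the uniform law on $R$, and set
\begin{gather*}
 f_R=\E_Rf,\qquad \Delta(R)=\E_R(f-f_R)^2,\qquad \omega(R)=\sup_Rf-\inf_Rf,\\
 h_j(R)=f_{R[j]^+}-f_{R[j]^-},\qquad H(R)=\max_jh_j(R).
\end{gather*}

\section{Considered algorithms}\label{sec:algo}

\subsection{Decision trees}

Each tree starts from $[0,1]^s$ and halves every rectangle until depth $k$. The
\emph{oracle tree} cuts $R$ along an axis that minimises
\[ \tfrac12\Delta(R[j]^+)+\tfrac12\Delta(R[j]^-)=\Delta(R)-\tfrac14h_j(R)^2. \]
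For $f\in\M_s$, this is an axis such that $h_j(R)=H(R)$.

Estimated trees use $N$ independent uniform points $X_n$, the preliminary sample.
Let $n_j^\pm$ be the number of these points in $R[j]^\pm$, and $n_R=n_j^++n_j^-$.
Let $\widehat\Delta_j^\pm$ be the unbiased empirical variance of $f$ in
$R[j]^\pm$, and $\widehat h_j$ the empirical version of $h_j$. We consider two
rules.
\begin{itemize}
\item The \emph{AdaStrat tree} of \citet{cwg} minimises
 $\frac12\widehat\Delta_j^++\frac12\widehat\Delta_j^-$.
\item The \emph{weighted tree} minimises the residual sum of squares
 $(n_j^+-1)\widehat\Delta_j^++(n_j^--1)\widehat\Delta_j^-$, as in \citet{cart}.
\end{itemize}
Ties are broken at random. The convention adopted for halves that contain fewer
than two points plays no role in our results.

The total sum of squares in $R$ does not depend on $j$. It equals the residual
sum of squares plus $n_j^+n_j^-\widehat h_j^2/n_R$. Hence AdaStrat maximises
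\begin{equation}\label{eq:gain}
 \Gamma_j=\frac{n_j^+n_j^-}{n_R}\,\widehat h_j^2
 +\frac{n_j^+-n_j^-}{2}\big(\widehat\Delta_j^+-\widehat\Delta_j^-\big),
\end{equation}
while the weighted tree maximises the first term only.

\subsection{Estimators}

Averaging $f$ over one new uniform point in each leaf gives three unbiased
estimators, $\Iest{oracle}$, $\Iest{AdaStrat}$ and $\Iest{weighted}$. For each of
them,
\begin{equation}\label{eq:V}
 \rmse^2=\frac{\E V}{N},\qquad V=\sum_{\text{leaves }L}|L|\,\Delta(L).
\end{equation}
We define $V$ in the same way for trees whose leaves have unequal depths.
Splitting a leaf never increases $V$.

\section{Convergence study}\label{sec:conv}

We first review what is known, then treat the oracle tree, and finally the two
estimated trees.

\subsection{Relation to the existing literature}

Polynomial rates for greedy trees are usually derived from a sufficient impurity
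decrease condition: in every rectangle, some split removes a fixed fraction of
the variance \citep{chi,mw}. Bound \eqref{eq:cwg} is of this kind. \citet{xu}
obtain nearly minimax pointwise rates under this condition and further structural
assumptions. No such fraction exists uniformly over $\M_s$. Without the
condition, \citet{kt} bound the squared approximation error of additive functions
by a multiple of $1/k$, that is, of $1/\log N$. \citet{mei} analyse midpoint
splitting in detail for linear functions. Outside monotone classes, greedy
bisection of rectangles need not converge at all \citep{cm}.

\citet{blt1,blt2} give guarantees and lower bounds for greedy trees with monotone
binary targets, relative to the size of the best tree. They rely on the identity
between the influence of a variable and its correlation with the target.
Lemma~\ref{lem:basic}(b) is a real-valued version of that idea.
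Lemma~\ref{lem:basic}(c) is an elementary interpolation inequality, similar to
the one-dimensional `bias visibility' lemma of \citet{xu}.

\citet{ish} compares weighted and unweighted variance criteria when the cut-point
is free, in which case they already differ at the population level. With midpoint
cuts their population versions coincide, so the gap found below has another
origin. We are not aware of earlier matching bounds on $\M_s$ for any of the
three trees.

\subsection{Oracle trees}

\begin{thm}\label{thm:oracle}
For $s\ge2$, let
\[ r(s)=\frac12\min_{q\in\{1,\dots,s-1\}}\frac{q+2}{(q+1)s-q^2}. \]
Then, however ties are broken,
\[ \sup_{f\in\M_s}\rmse\big(\Iest{oracle}\big)\asymp N^{-1/2-r(s)}. \]
Moreover, there is a single $f\in\M_s$ whose RMSE is $N^{-1/2-r(s)+o(1)}$ as
$k\to\infty$.
\end{thm}

One has $r(s)\le3/(4s-2)$, with equality for $s\le8$. Thus $r(2)=1/2$ is the
optimal exponent, while $r(s)<1/s$ for every $s\ge3$. Putting $p=q+2$ gives
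\[ \frac1{2r(s)}=s+4-\min_{p\in\{3,\dots,s+1\}}\Big(p+\frac{s+4}{p}\Big)
 =s-2\sqrt s+\OO(1). \]
The greedy tree therefore always keeps more than half of Haber's gain in the
exponent, and asymptotically no more than half. The hardest functions are the
following.

\begin{exa}\label{exa}
Write $x=(x',y)\in[0,1]^{s-q}\times[0,1]^q$, and let
\[ f_{q,\delta}(x)=\sum_{i=1}^{s-q}x'[i]+g(y),\qquad
 g(y)=\Big(\min_jy[j]-1+\delta\Big)_+ . \]
The spike $g$ has mean of order $\delta^{q+1}$, so the oracle ignores it until the
first $s-q$ sides are that short. Isolating it then divides the volume by a
further factor $\delta^{-q}$. Its variance, of order $\delta^{q+2}$, thus survives
until $N\asymp\delta^{-(q+1)(s-q)-q}=\delta^{-(q+1)s+q^2}$.
\end{exa}

The loss is due to flat regions. If all slopes lie in $[\alpha,1]$ with
$\alpha>0$, a side is cut only when it is at least $\alpha$ times the longest one.
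Aspect ratios then stay below $2/\alpha$, and Haber's rate holds with a constant
that depends on $\alpha$.

Theorem~\ref{thm:oracle} also adapts to sparsity. If $f$ depends on $s_0\ge2$
components only, the other axes are cut only where $f$ is constant, and the
exponent is $r(s_0)$.

\subsection{Estimated trees}

For slopes bounded away from zero, \citet{cwg} obtain essentially the same
guarantee for AdaStrat as for the oracle. On $\M_s$, the two estimators behave
differently.

\begin{thm}\label{thm:ada}
For $s\ge2$, let
\[ \tilde r(s)=\frac12\min_{q\in\{1,\dots,s-1\}}\frac{q+2}{(q+1)s-q^2+q}. \]
Then
\[ (\log N)^{-4}N^{-1/2-3/(4s)}\lesssim
 \sup_{f\in\M_s}\rmse\big(\Iest{AdaStrat}\big)
 \lesssim(\log N)^2N^{-1/2-\tilde r(s)}. \]
For $2\le s\le6$, one has $\tilde r(s)=3/(4s)$, so the two exponents agree.
\end{thm}

Hence AdaStrat misses Haber's rate in every dimension $s\ge2$, although
$\tilde r(s)>1/(2s)$. It is polynomially slower than its own oracle for
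$2\le s\le11$, where $3/(4s)<r(s)$.

The reason is the second term of \eqref{eq:gain}. When a spike lies in one half
of $R$, the two variances are very different. That term may then dominate, and
its sign is decided by which half happens to receive more points. A negative sign
sends the cut to a useless axis, and the children tend to inherit the same
imbalance. Dropping this term removes the loss.

\begin{thm}\label{thm:weighted}
For $s\ge2$,
\[ N^{-1/2-r(s)}\lesssim\sup_{f\in\M_s}\rmse\big(\Iest{weighted}\big)
 \lesssim(\log N)\,N^{-1/2-r(s)}. \]
\end{thm}

\section{Numerical values}\label{sec:num}

The table gives the exponent $r$ in the worst-case rate $N^{-1/2-r}$, up to
logarithmic factors. Entries are computed from the theorems, not from
simulations. An interval means that Theorem~\ref{thm:ada} does not determine the
exponent.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccccccc}
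$s$ & 2 & 3 & 4 & 6 & 8 & 15 & 50\\ \hline
Haber & $\frac12$ & $\frac13$ & $\frac14$ & $\frac16$ & $\frac18$
 & $\frac1{15}$ & $\frac1{50}$\\
Oracle, weighted & $\frac12$ & $\frac3{10}$ & $\frac3{14}$ & $\frac3{22}$
 & $\frac1{10}$ & $\frac2{41}$ & $\frac7{550}$\\
AdaStrat & $\frac38$ & $\frac14$ & $\frac3{16}$ & $\frac18$
 & $[\frac1{11},\frac3{32}]$ & $[\frac5{108},\frac1{20}]$
 & $[\frac1{80},\frac3{200}]$
\end{tabular}
\end{center}

\section{Discussion and future work}\label{sec:disc}

In low dimension, our results favour the weighted criterion, which has the same
cost as that of AdaStrat. For $s\ge7$ we do not know the exponent of AdaStrat, and
for $s\ge12$ we do not know which of the two criteria is better.

Optimising the cut-point, as in Section 2.3 of \citet{cwg}, does not restore
Haber's rate in general. Consider the oracle version of that rule in
Example~\ref{exa}, with leaves of volume $1/N$. A first cut along $y[j]$ reduces
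the variance by at most $\var(\E[g\mid y[j]])\le\delta^{2q+1}$. The best cut along
$x'[i]$ is at the midpoint, and reduces it by $\mu_i^2/16$. The lower bound proof
of Theorem~\ref{thm:oracle} thus applies with $\eps=4\delta^{q+1/2}$. For $q=2$,
it shows that the exponent is at most $4/(5s-6)$, which is below $1/s$ for
$s\ge7$. The exact exponent of this variant remains open.

\appendix
\section*{Proofs}

Throughout, $f\in\M_s$, so that $0\le\partial_jf\le1$ almost everywhere, and
$H(R)\le\omega(R)\le\sum_j\mu_j(R)$. The \emph{contribution} of a set of leaves is
the corresponding part of the sum $V$ in \eqref{eq:V}.

\subsection*{Proof of Theorem~\ref{thm:oracle}}

\begin{lem}\label{lem:basic}
Let $R$ be a rectangle, and $d_j(x)$ the distance from $x\in R$ to the nearer of
the two faces of $R$ orthogonal to axis $j$. Then:
\begin{enumerate}
\item[(a)] $h_j(R)=2\E_R[d_j\,\partial_jf]$; in particular
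 $h_j(R)\le\mu_j/2$ and $h_j(R)\le\mu_j\E_R[\partial_jf]$;
\item[(b)] $\E_R|f-f_R|\le sH(R)$; in particular $\Delta(R)\le s\,\omega(R)H(R)$;
\item[(c)] if $0<\delta\le\omega(R)$, then
 $\delta\prod_j\min(1,\delta/\mu_j)\lesssim H(R)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), write $f(x+\mu_je_j/2)-f(x)$ as an integral of $\partial_jf$, and average
over $x\in R[j]^-$.

For (b), let $X,X'$ be independent and uniform on $R$, and let $X^{(j)}$ be $X$
with its $j$-th component replaced by $X'[j]$. By Fubini's theorem,
\[ \E|f(X)-f(X^{(j)})|=2\E_R[d_j(1-d_j/\mu_j)\,\partial_jf]\le h_j(R). \]
Replacing the components one at a time gives
$\E_R|f-f_R|\le\E|f(X)-f(X')|\le\sum_jh_j(R)$.

For (c), we have $|f-f_R|\ge\delta/2$ at the lowest or the highest corner of $R$.
Hence $|f-f_R|\ge\delta/4$ on the box with sides $\min\{\mu_j,\delta/(4s)\}$ at
that corner. Now apply (b).
\end{proof}

Call a finite tree of midpoint cuts \emph{weakly greedy} if each internal node
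$R$ is cut along an axis with $h_j(R)\ge H(R)/2$. Let $\A_\eps$ be the set of
nodes whose sides are all at least $2\eps$, and which are cut along a side of
length $2\eps$. No such node descends from another, so they are disjoint. By
Lemma~\ref{lem:basic}(a), $H(A)\le2\eps$ for $A\in\A_\eps$.

For a leaf $L$ with $\omega(L)>0$, let $\delta$ be the power of two such that
$s\delta\le\omega(L)<2s\delta$, and define the \emph{effective volume}
\begin{equation}\label{eq:eff}
 |L|_*=\prod_j\min\{\mu_j(L),\delta\}\lesssim|L|\,\frac{H(L)}{\omega(L)}.
\end{equation}
The inequality is Lemma~\ref{lem:basic}(c). Since $\omega(L)\le\sum_j\mu_j(L)$, at
least one factor of the product equals $\delta$. Leaves with $\omega(L)=0$
contribute nothing, and we discard them. The next lemma is the main step.

\begin{lem}\label{lem:type}
In a weakly greedy tree, each leaf $L$ can be given a type $(q,\eps,\nu,\delta)$,
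where $1\le q\le s-1$, $\delta$ is as above, and $\eps\le\nu\le\delta$ are powers
of two, in such a way that:
\begin{enumerate}
\item[(i)] $\delta^{q+1}\lesssim\eps$ and $\delta^q\lesssim\nu$;
\item[(ii)] $|L|_*\ge\eps^{s-q}\nu^{q-1}\delta$;
\item[(iii)] the leaves of any given type contribute $\OO(\eps\sqrt{\nu\delta})$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\eps$ be the smallest factor in \eqref{eq:eff}. If $\eps<\delta$, then $\eps$
is the shortest side of $L$, and $L$ has an ancestor $A\in\A_\eps$. Let
$J=\{j:\mu_j(A)>\delta\}$. The axis cut at $A$ is not in $J$, so $|J|\le s-1$.
Since $\omega(A)\ge\delta$ and all sides are at most one,
Lemma~\ref{lem:basic}(c) gives $\delta^{|J|+1}\lesssim\eps$.

If $\eps=\delta$, or if $J$ is empty, then $\delta\lesssim\eps$. In that case take
$q=1$ and $\nu=\delta$. Properties (i) and (ii) hold, and these leaves contribute
$\OO(\delta^2)=\OO(\eps\delta)$.

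For the other leaves, take $q=|J|$ and $\nu=\min\{\delta,\min_{j\in J}\mu_j(L)\}$.
The $q$ factors of \eqref{eq:eff} with $j\in J$ are at least $\nu$, the others are
at least $\eps$, and some factor equals $\delta$. This proves (ii).

If $\nu=\delta$, then $\delta^q\le\nu$. If $\nu<\delta$, select $j\in J$ with
$\mu_j(L)=\nu$, and let $B\subset A$ be the ancestor of $L$ at which side $j$ is
cut from $2\nu$ to $\nu$. Then $H(B)\le2\nu$, and at most $q-1$ sides of $B$
exceed $\delta$. Lemma~\ref{lem:basic}(c) gives $\delta^q\lesssim\nu$, which
completes (i).

We turn to (iii). Let $S$ be a union of leaves of the given type, contained in a
rectangle $R$. On each such leaf $L$, the point of the range of $f$ on $L$ that is
closest to $f_R$ is within $\min\{|f-f_R|,\omega(L)\}$ of $f$. By
Lemma~\ref{lem:basic}(b), it follows that
\begin{equation}\label{eq:trunc}
 \sum_{L\subset S}|L|\Delta(L)\lesssim\int_S\min(|f-f_R|,\delta)^2
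 \lesssim\delta\,|R|\,H(R).
\end{equation}
If $\nu=\delta$, we take $R=A$ and sum over $A\in\A_\eps$.

If $\nu<\delta$, fix $A$ and the selected axis $j$, and let $t=\sqrt{\nu\delta}$.
It suffices to show that the corresponding leaves contribute $\OO(\eps t|A|)$. The
distinct nodes $B$ associated with these leaves are disjoint. Let $d_j$ be the
distance to the faces of $A$, as in Lemma~\ref{lem:basic}.

Consider first the nodes $B$ on which $d_j\ge t$. We have
$H(B)\le2h_j(B)\le4\nu\E_B[\partial_jf]$. By \eqref{eq:trunc} with $R=B$, their
leaves contribute at most a multiple of
\[ \delta\nu\sum_B\int_B\partial_jf
 \le\frac{\delta\nu}{t}\int_Ad_j\,\partial_jf
 =\frac t2|A|\,h_j(A)\le\eps t|A|. \]
The remaining nodes $B$ lie in the layer $\{d_j\le3t\}$. Let $\Lambda$ be a
segment that crosses $A$ parallel to axis $j$. Its length exceeds $\delta$, and
$f$ is $1$-Lipschitz on it. Hence
\[ \sup_\Lambda\min(|f-f_A|,\delta)^2\le2\int_\Lambda|f-f_A|. \]
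The layer meets $\Lambda$ in a set of length at most $6t$. By the first inequality
of \eqref{eq:trunc} with $R=A$, the remaining leaves contribute at most a multiple
of $t\int_A|f-f_A|\lesssim\eps t|A|$.
\end{proof}

To sum over types, write $(\eps,\nu,\delta)=(2^{-a},2^{-b},2^{-c})$ and
\[ F=a+\frac{b+c}2,\qquad K=(s-q)a+(q-1)b+c. \]
A type contributes $\OO(2^{-F})$, and its leaves satisfy $|L|_*\ge2^{-K}$. By (i),
replacing $a$ with $\min\{a,(q+1)c\}$ and $b$ with $\min\{b,qc\}$ moves $(a,b,c)$
by $\OO(1)$. The resulting point is in the cone
\[ \mathcal C_q=\{0\le c\le b\le a,\ b\le qc,\ a\le(q+1)c\}, \]
which is generated by the following four vectors.
\begin{equation}\label{eq:table}
\begin{array}{l|c|c}
 (a,b,c) & F & K\\ \hline
 g_1=(1,1,1) & 2 & s\\
 g_2=(q,q,1) & (3q+1)/2 & (s-1)q+1\\
 g_3=(q+1,q,1) & 3(q+1)/2 & (q+1)s-2q+1\\
 g_4=(q+1,1,1) & q+2 & (q+1)s-q^2
\end{array}
\end{equation}

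\begin{prop}\label{prop}
Suppose all the leaves of a weakly greedy tree satisfy $|L|_*\le v\le1/2$. Then
$V\lesssim v^{2r(s)}$ if $s\ge3$, and $V\lesssim v\log(1/v)$ if $s=2$.
\end{prop}

\begin{proof}
Every type that occurs has $K\ge\log_2(1/v)$. If $s=2$, then $q=1$, $b=c+\OO(1)$
and $F\ge K=a+c$. There are $\OO(K)$ types for each value of $K$, and the claim
follows.

Let $s\ge3$ and $\rho=2r(s)$, so that $1/\rho\ge(2s-1)/3$. By definition,
$K/F\le1/\rho$ at $g_4$. At every generator different from $g_4$, we have
$K/F<(2s-1)/3$. Indeed, this inequality reads $s>2$ at $g_1$, $2s+3q>7$ at $g_2$,
and $q>1$ at $g_3$; and $g_3=g_4$ when $q=1$.

The forms $u=(q+1)c-a$ and $w=b-c$ vanish at $g_4$. Hence there is
$\theta=\theta(s)>0$ such that $F\ge\rho K+\theta(u+w)$ on $\mathcal C_q$. For
types, this holds up to an additive constant. For fixed $q$, the integers
$(K,u,w)$ determine the type, and $u\ge-\OO(1)$, $w\ge0$. Summing three geometric
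series gives $V\lesssim v^\rho$.
\end{proof}

\paragraph{Upper bound.}
For $s\ge3$, apply Proposition~\ref{prop} with $v=1/N$. For $s=2$ we must remove
the logarithm, using the fact that every leaf has volume $v$.

Leaves with $\omega(L)\le4\sqrt v$ contribute $\OO(v)$. Any other leaf has sides
$\eps<v/\eps$, with $4\eps<\omega(L)\le2v/\eps$, and has an ancestor
$A\in\A_\eps$. Fix $\eps$ and $A$, and let $2\eps$ and $\ell$ be the sides of $A$.
Lemma~\ref{lem:basic}(c) with $\delta=\omega(A)/2\in[2\eps,\ell]$ gives
$\omega(A)\lesssim\sqrt{\eps\ell}$. Put $\tau_A=\eps^{3/2}\ell^{1/2}/v$. We bound
the contribution of the corresponding leaves in two ways.

First, it is at most $|A|\Delta(A)\lesssim|A|\,\eps\,\omega(A)\lesssim v|A|\tau_A$.
Second, each of these leaves spans the width of one of the two halves of $A$, and
$f$ increases by at least $\omega(L)-\eps\ge\omega(L)/2$ along each of its long
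edges. Hence $\sum_L\omega(L)\le4\omega(A)$, and the contribution is at most
\[ v\sum_L\omega(L)^2\le8v^2\omega(A)/\eps\lesssim v|A|/\tau_A. \]
Along a branch, $\tau_A$ is at least halved from one such node $A$ to the next. So
the sum of $\min(\tau_A,1/\tau_A)$ over the nodes containing a given point is at
most $4$. Integrating over that point gives $V\lesssim v$.

\paragraph{Lower bound.}
Take $f=f_{q,\delta}$, where $q$ attains the minimum in $r(s)$. Write each leaf as
$L'\times L''$, according to $x=(x',y)$. Then $V=\int V(x')\dd x'$, where
\[ V(x')=\sum_{L:\,x'\in L'}|L''|\Delta(L)
 \ge\sum_{L:\,x'\in L'}|L''|\,\var_{L''}(g). \]
The support of $g$ has volume $\delta^q$. If $|L''|\ge2\delta^q$, the
Cauchy--Schwarz inequality gives $(\E_{L''}g)^2\le\frac12\E_{L''}g^2$. When this
holds for every leaf in the sum,
\begin{equation}\label{eq:lower}
 V(x')\ge\frac12\int g^2\gtrsim\delta^{q+2}.
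\end{equation}
Let $\eps=4\delta^{q+1}$, and let $\delta$ be the largest power of two such that
\begin{equation}\label{eq:choice}
 N\eps^{s-q}\delta^q\le1/2.
\end{equation}
On a rectangle $R'\times[0,1]^q$, we have $h_i=\mu_i/2$ for $i\le s-q$, and
$h_j\le2\delta^{q+1}$ for $j>s-q$. So no $y$-axis is cut until all sides of $R'$
are at most $\eps$. Each leaf thus has $|L''|=1$ or $|L'|\le\eps^{s-q}$, and in
both cases $|L''|\ge2\delta^q$. By \eqref{eq:lower},
$V\gtrsim\delta^{q+2}\asymp N^{-2r(s)}$.

\paragraph{A single function.}
For $n\ge3$, let $I_n=[4^{-n},2\cdot4^{-n}]$, and let $T_n$ be the rightmost
sub-interval of $I_n$ of length $\delta_n=2^{-n^2}$. Let $\gamma$ and $\psi$ be
primitives of $1-\ind_{\cup_nI_n}$ and $\ind_{\cup_nT_n}$. With the same $q$, set
\[ f(x',y)=\sum_ix'[i]+\sum_j\gamma(y[j])+\psi\Big(\min_jy[j]\Big). \]
Then $f\in\M_s$. For $y\in I_n^q$, the last two terms equal a constant plus a
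translate of the spike $g$ of size $\delta_n$, supported on $T_n^q$.

Follow the branch of a point with $y\in T_n^q$. As long as the $y$-part of the node
is not contained in $I_n^q$, one of its $y$-sides is an interval
$[0,2^{-i}]\supset I_n$. Now $\gamma'=1$ on $[2^{-i-1},2^{-i}]$ or on
$[2^{-i-2},2^{-i-1}]$. By Lemma~\ref{lem:basic}(a), $H\gtrsim4^{-n}$, and only
sides of length $\gtrsim4^{-n}$ can be cut. For large $n$, the branch therefore
reaches in $\OO(n)$ steps a node $R'\times R''$ with
$T_n^q\subset R''\subset I_n^q$ and $|R''|\gtrsim4^{-nq}$.

From that node, the previous argument applies with $\delta=\delta_n$ and
$\eps=C4^{nq}\delta_n^{q+1}$, for a suitable constant $C$. Take the smallest $n$
that satisfies \eqref{eq:choice}. Then $n\asymp\sqrt k$, so the node is reached
before depth $k$. We obtain $V\gtrsim\delta_n^{q+2}\ge N^{-2r(s)}2^{-\OO(\sqrt k)}$.
\qed

\subsection*{Proof of Theorem~\ref{thm:ada}}

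\begin{lem}\label{lem:conc}
Attach $\OO(1)$ deterministic bounded functions to each dyadic rectangle. There
are a constant $C_0$ and an event $\mathcal E$ of probability $1-\OO(N^{-2})$ on
which the following holds. Every dyadic rectangle $Q$ with $m=N|Q|\ge C_0k$
contains $m+\OO(\sqrt{km})$ sample points, and the average over these points of
each function $\phi$ attached to $Q$ is
\[ \E_Q\phi+\OO\Big(\sqrt{k\,\E_Q\phi^2/m}+k\sup_Q|\phi|/m\Big). \]
\end{lem}

\begin{proof}
Apply Bernstein's inequality to $\sum_n\ind_Q(X_n)$ and $\sum_n(\phi\ind_Q)(X_n)$,
with failure probability $N^{-s-2}$, and take the ratio. There are at most
$(2N)^s$ dyadic rectangles of volume at least $1/N$, so a union bound concludes.
\end{proof}

A dyadic rectangle is a half of at most $s$ others, so the attached functions may
depend on the parent. For the upper bounds, we attach $\phi=f-f_R$ and $\phi^2$ to
the halves of each $R$.

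\begin{lem}\label{lem:reliable}
Let $v=Mk/N$, where $M$ is a large enough constant. On $\mathcal E$, the axis
chosen at $R$ satisfies $h_j(R)\ge H(R)/2$ in each of the following cases:
\begin{enumerate}
\item[(a)] the tree is the weighted tree, and $|R|H(R)>v\,\omega(R)$;
\item[(b)] the tree is the AdaStrat tree, and $|R|H(R)^2>v\,\omega(R)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m=N|R|$. Since $H\le\omega$, both cases imply $k/m\le H/(M\omega)\le1/M$. On
each half of $R$, we have $|\phi|\le\omega$, and the mean of $\phi^2$ is at most
$2\Delta(R)\lesssim\omega H$. Lemma~\ref{lem:conc} gives
$\widehat h_j=h_j+\OO(M^{-1/2}H)$ and $\widehat\Delta_j^\pm\lesssim\omega H$.

Divided by $m$, the first term of \eqref{eq:gain} is thus
$h_j^2/4+\OO(M^{-1/2}H^2)$. The second is $\OO(\sqrt{k/m}\,\omega H)$, which is
$\OO(M^{-1/2}H^2)$ in case (b). Both claims follow for large $M$.
\end{proof}

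\paragraph{Upper bound.}
Since $V\le s^2$, the complement of $\mathcal E$ adds $\OO(N^{-2})$ to $\E V$. On
$\mathcal E$, stop each branch at its first node with $|R|H^2\le v\omega^2$. This
happens by depth $k$, and can only increase $V$. The stopped tree is weakly
greedy. By \eqref{eq:eff}, its leaves satisfy $|L|_*H(L)/\delta\lesssim v$, so that
\[ \Delta(L)\lesssim\delta H(L)\lesssim v\delta^2/|L|_*\le v\,2^{K-2c}. \]
Let $\tilde\rho=2\tilde r(s)\le3/4$ and $\tilde K=K+F-2c$. Each type contributes at
most a multiple of
\begin{equation}\label{eq:interp}
 \min\big(2^{-F},v2^{K-2c}\big)
 \le2^{-(1-\tilde\rho)F}\big(v2^{K-2c}\big)^{\tilde\rho}
 =v^{\tilde\rho}\,2^{\tilde\rho\tilde K-F}.
\end{equation}
We check that $\tilde K/F\le1/\tilde\rho$ at the generators \eqref{eq:table}. Note
that $1/\tilde\rho\ge2s/3$, and that $1/\tilde\rho\ge(3s-2)/4$ if $s\ge3$. At $g_4$
the claim is the definition of $\tilde r(s)$. At $g_1$ the ratio is $s/2$. At
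$g_3$ it is $1+\frac23\big(s-\frac{2q+1}{q+1}\big)\le2s/3$. At $g_2$, since
$q\le s-1$, it is
\[ 1+\frac{2\{(s-1)q-1\}}{3q+1}\le1+\frac{2s(s-2)}{3s-2}. \]
This is at most $2s/3$ if $s\le6$, and at most $(3s-2)/4$ if $s\ge6$.

Hence \eqref{eq:interp} is $\OO(v^{\tilde\rho})$. There are $\OO(k^3)$ types with
$a\le k$, and the others contribute $\OO(\sum_{a>k}a^22^{-a})$. Thus
$\E V\lesssim k^4N^{-\tilde\rho}$, as required.

Finally, the $q$-th ratio in the definition of $\tilde r(s)$ is at least the first
one if and only if $(q-1)(3q-s)\ge0$. So $\tilde r(s)=3/(4s)$ for $s\le6$.

\paragraph{Lower bound.}
Choose powers of two $\eps\asymp N^{-1/s}$ and $\delta\asymp\sqrt{\eps/k}$, so that
\[ \eps\asymp k\delta^2,\qquad N\eps^{s-1}\asymp1/(k\delta^2). \]
Take $f=f_{1,\delta}$. For a dyadic rectangle $R=R'\times[1-\ell,1]$ with
$\ell\ge2\delta$, let $m=N|R|$, $\sigma=\delta/\ell$, and let $\mu$ be the longest
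side of $R'$. For $i<s$, we have $h_i=\mu_i/2$ and $\Delta(R[i]^+)=\Delta(R[i]^-)$.
For the last axis,
\[ h_s=\delta\sigma,\qquad
 \Delta(R[s]^+)-\Delta(R[s]^-)=\delta^2\sigma(2/3-\sigma). \]
We now use Lemma~\ref{lem:conc} with $\phi=f-\inf_Rf$, $\phi^2$ and $\ind\{g>0\}$.
On each half of $R$, the mean of $\phi^p$ is $\OO(\mu^p+\delta^p\sigma)$ for
$p\in\{1,2,4\}$. On $\mathcal E$, if $m\sigma\ge k^3$, it follows that $R$ contains
$\OO(m\sigma)$ points with $g>0$, that $n_j^\pm=m/2+\OO(\sqrt{km})$, and that
\begin{equation}\label{eq:est}
\begin{split}
 \widehat h_j&=h_j+\OO\big(\sqrt{k/m}\,(\mu+\delta\sqrt\sigma)\big),\\
 \widehat\Delta_j^\pm&=\Delta(R[j]^\pm)
  +\OO\big(\sqrt{k/m}\,(\mu^2+\delta^2\sqrt\sigma)\big).
\end{split}
\end{equation}

\emph{Step 1: the spike is first ignored.} Suppose that $\ell=1$, $\mu>\eps$, and
all sides of $R'$ lie in $\{\mu,\mu/2\}$. Then $m\ge N\eps^{s-1}$, so
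$m\sigma\ge k^3$ and $\sqrt{k/m}\lesssim k\delta$. Since $\mu\gtrsim k\delta^2$,
we have $h_s=o(\mu)$, and \eqref{eq:est} gives $\widehat h_j=h_j+o(\mu)$ and
$\widehat\Delta_j^\pm\lesssim\mu^2+\delta^3$. Hence
\[ \Gamma_j/m=h_j^2/4+o(\mu^2)+\OO\big(k\delta(\mu^2+\delta^3)\big)
 =h_j^2/4+o(\mu^2), \]
and a longest side of $R'$ is cut. By induction, on $\mathcal E$, every rectangle
$Q\times[0,1]$, with $Q$ a dyadic cube of side $\eps$, is a node.

\emph{Step 2: a deficit of points blocks the last axis.} Call $R$ \emph{noisy} if
\[ \mu\le\eps,\qquad m\sigma\ge k^3,\qquad m\sigma^2\le k^{-1/2}. \]
Then $\delta\le\sigma\le k^{-7/2}$ and $\mu=o(\delta\sqrt\sigma)$. By
\eqref{eq:est}, $\widehat h_s=\OO(\delta\sigma)$ and
$\widehat\Delta_j^\pm=\Delta(R[j]^\pm)+\OO(\delta^2\sigma/k)$. Therefore
\begin{align*}
 \Gamma_i/(\delta^2\sigma)&\ge-\OO\big(\sqrt{m/k}\big)\qquad(i<s),\\
 \Gamma_s/(\delta^2\sigma)&=\OO(m\sigma)+\{1/3+o(1)\}(n_s^+-n_s^-).
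\end{align*}
Let $W(R)$ be the difference $n_s^+-n_s^-$ computed from the points with $g=0$
only. It differs from $n_s^+-n_s^-$ by $\OO(m\sigma)$, and
$m\sigma\le k^{-1/4}\sqrt m$. So, on $\mathcal E$, a noisy rectangle is not cut
along axis $s$ if
\begin{equation}\label{eq:block}
 W(R)\le-k^{-1/5}\sqrt{N|R|}.
\end{equation}

\emph{Step 3: blocking occurs more than once per level, on average.} In this step
we do not condition on $\mathcal E$. Draw in advance, for each dyadic rectangle, a
random order of the axes to break ties. Fix $x'$, and let $R_0=Q\times[0,1]$, where
$Q\ni x'$ is a dyadic cube of side $\eps$. Run the AdaStrat rule from $R_0$, along
the branch that contains $(x',1)$. Let $R_z$ be the first rectangle of this branch
with $\ell=2^{-z}$, if there is one.

Let $\F_z$ be generated by the tie-breaking orders and, for every $n$, by the first
$s-1$ components of $X_n$, by $g(X_n[s])$, and by $\min(X_n[s],1-2^{-z})$. This
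defines a filtration. The rectangle $R_z$ is $\F_z$-measurable. So are the
rectangles $R_z=Q_0\supset Q_1\supset Q_2$ that the branch would visit if axis $s$
were forbidden from then on.

Let $D_z\in\F_z$ be the event that $R_z$ exists and is noisy, and that each $Q_t$
contains between $(1-1/k)N|Q_t|$ and $(1+1/k)N|Q_t|$ points with $g=0$. On
$\mathcal E$, the condition on these counts holds whenever $R_z$ is noisy. On
$D_z$, let $w_z$ be the largest $w\in\{0,\dots,3\}$ such that \eqref{eq:block}
holds for all $Q_t$ with $t<w$. Outside $D_z$, let $w_z=3$. Then $w_z$ is
$\F_{z+1}$-measurable.

Given $\F_z$, on $D_z$, the points of $R_z$ with $g=0$ have independent last
components, uniform on $(1-2^{-z},1-\delta)$. Each falls in the upper half with
probability at most $1/2$. By coupling, the $W(Q_t)$ are bounded above by nested
sums of independent symmetric signs. Let $(B_t)$ be a Brownian motion. By the
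central limit theorem, uniformly on $D_z$ and in $z$,
\begin{align*}
 \E[w_z\mid\F_z]
 &\ge\pr(B_1<0)+\pr(B_1,B_{1/2}<0)+\pr(B_1,B_{1/2},B_{1/4}<0)-o(1)\\
 &=\frac12+\frac38+\frac7{24}-o(1)=\frac76-o(1).
\end{align*}
We have used the Gaussian orthant formulas $\frac14+\frac1{2\pi}\arcsin\rho_{12}$
and $\frac18+\frac1{4\pi}\sum_{i<j}\arcsin\rho_{ij}$, with correlations
$\rho_{12}=\rho_{23}=2^{-1/2}$ and $\rho_{13}=1/2$.

Thus $\E[w_z\mid\F_z]\ge1.1$ for all $z$. By Azuma's inequality, for a large
enough constant $T$,
\[ \pr\Big(\exists z\ge1:\ \sum_{i<z}w_i\le z-T\Big)
 \le\sum_{z\ge1}\exp\Big\{-\frac{(T+z/10)^2}{18z}\Big\}\le\frac14. \]

\emph{Step 4: conclusion.} With probability at least $1/2$, the event $\mathcal E$
holds and $\sum_{i<z}w_i>z-T$ for all $z$. Assume this. Then $R_0$ is a node, and
it is noisy, with $m\sigma^2\asymp1/k$. Leaves are not noisy, so the branch has a
first rectangle $R^*$ that is not. Let $\ell=2^{-z}$ be its last side.

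A cut along axis $s$ doubles $m\sigma^2$, and any other cut halves it. By Step 2,
for each $i<z$, at least $w_i$ other cuts are made while $\ell=2^{-i}$. Hence
$m\sigma^2\lesssim2^T/k$ at $R^*$. The condition that fails at $R^*$ must therefore
be $m\sigma\ge k^3$. Consequently, every leaf inside $R^*$ has last side at least
$\ell/m=\delta/(m\sigma)>\delta/k^3$.

Since its parent is noisy, $R^*$ contains the segment $\{x'\}\times[1-\delta,1]$,
on which $g$ has slope one. This segment either lies in one leaf, or is divided by
the leaves into pieces longer than $\delta/k^3$. In both cases
$V(x')\ge\delta^3k^{-6}/12$. Taking expectations and integrating over $x'$ gives
\[ \E V\gtrsim\delta^3k^{-6}\asymp k^{-15/2}N^{-3/(2s)}, \]
and \eqref{eq:V} concludes. \qed

\subsection*{Proof of Theorem~\ref{thm:weighted}}

\paragraph{Upper bound.}
On the event of Lemma~\ref{lem:reliable}, stop each branch at its first node with
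$|R|H\le v\omega$, where $v=Mk/N$. This happens by depth $k$. The stopped tree is
weakly greedy, and its leaves satisfy $|L|_*\lesssim v$ by \eqref{eq:eff}.
Proposition~\ref{prop} gives $\E V\lesssim k^2N^{-2r(s)}$.

\paragraph{Lower bound.}
Take $f=f_{q,\delta}$, where $q$ attains the minimum in $r(s)$. Let
$\eps=2^{s+7}\delta^{q+1}$, and let $\delta$ be the largest power of two that
satisfies \eqref{eq:choice}. Call \emph{column} a dyadic rectangle
$R=R'\times[0,1]^q$ such that $R'$ has longest side $\mu>\eps$, and all its sides
in $\{\mu,\mu/2\}$. For a column, $N|R|\gtrsim\delta^{-q}$, which grows as a power
of $N$.

The statistic $\widehat h_j$ is linear in $f$. Apply Lemma~\ref{lem:conc} to the
linear part of $f$, centred on $R$. On $\mathcal E$, this part contributes
$\mu_j/2+o(\mu)$ to $\widehat h_j$ for $j\le s-q$, and $o(\mu)$ for $j>s-q$. The
spike contributes at most $3Z(R)$ in absolute value, where
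\[ Z(R)=\frac1{N|R|}\sum_{X_n\in R}g\big(X_n[s-q+1],\dots,X_n[s]\big),
 \qquad\E Z(R)\le\delta^{q+1}. \]
Moreover, $n_j^+n_j^-/n_R=\{1/4+o(1)\}N|R|$ for all $j$. So, on $\mathcal E$, a
longest side of $R'$ is cut whenever $Z(R)\le\mu/30$.

For each $\mu$, a given $x'$ belongs to the base $R'$ of at most $2^s$ columns. By
Markov's inequality, the probability that any of these columns has $Z(R)>\mu/30$ is
at most
\[ 2^s\sum_{\mu\in\{2\eps,4\eps,\dots\}}\frac{30\,\delta^{q+1}}{\mu}\le\frac14. \]
With probability at least $1/2$, the tree thus has a node $Q\times[0,1]^q$, where
$Q\ni x'$ is a cube of side $\eps$. By \eqref{eq:choice}, all leaves in that node
satisfy $|L''|\ge2\delta^q$, so \eqref{eq:lower} holds. Integrating over $x'$ gives
$\E V\gtrsim\delta^{q+2}\asymp N^{-2r(s)}$. \qed

\end{document}
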